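# Real and Phantom Communities in Regular Partitions of a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A large graph is often summarized by sampling $N$ vertices, finding a Szemerédi regular partition of the sample into $K$ parts, and reporting the resulting block model. Since the partition is fitted to the sample, this model may describe nothing in the original graph. In this paper, we determine how many sampled vertices per part are needed to exclude such overfitting. We find two different answers. (1) For almost all pairs of parts to be correct, a constant number suffices: a sample partition of irregularity $\epsilon$ lifts to the original graph, with the same proportions and density matrix, with error $O(\epsilon+\sqrt{K/N}+N^{-1/9})$. The term $\sqrt{K/N}$ is optimal. (2) For every pair to be correct, order $\log^2N$ vertices per part are sufficient and necessary. With parts of size $c\log^2N$, a sample can have a partition with no irregular pairs that displays $K$ communities, none of which exists in the original graph.

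## 1 Introduction

A block model summarizes relational data by the sizes of some groups and the edge densities between them. Szemerédi's regularity lemma (Szemerédi, 1978) provides such a summary for every dense graph, and it has been used for clustering and pattern recognition (Pelillo et al., 2017). Xu, Ni and Zhu (2020) proposed to use it as an encoder: sample a graph $G^s$ from an unknown graph $G$, partition $G^s$, and treat the resulting block model as a description of $G$. Their sampling argument needs a sample containing a fixed fraction of $G$. Their community detection results use two hypotheses: the number of parts is negligible compared with the number of vertices, and no pair of parts is irregular. Both can be checked on the sample. This suggests a question: *if a partition of the sample passes these two checks, is its block model true of $G$?*

When the sample is large enough in terms of $K$, regular partitions are known to pass from the sample to the whole graph (Alon et al., 2009; see also Fischer et al., 2010; Joos et al., 2021). For partition properties, which prescribe part sizes and edge counts, Shapira and Stagni (2024) improved the exponential sample size of Goldreich et al. (1998) to $\mathrm{poly}(K/\epsilon)$. Here the error is $\epsilon|V|^2$ edges, so controlling a single density requires $\epsilon$ of order $K^{-2}$, and regularity is not addressed. For one sparse set of proportion $\alpha$, at constant accuracy in its density, Blais and Seth (2023) and Seth (2025) use $\alpha^{-1}\mathrm{polylog}(1/\alpha)$ vertices. We know of no earlier lifting theorem for regular partitions with sample size linear in $K$, and of no earlier determination of the sample size needed to lift every pair.

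In this paper, we answer the question in two senses. If we ask for almost all pairs, then $K=o(N)$ is enough, with no logarithmic factor. The reason is that regular pieces with similar densities can be merged, so the many possible partitions of the sample never have to be counted. If we ask for all pairs, then the two checks are not enough, and the correct condition is that each part contain order $\log^2N$ sampled vertices.

Section 2 introduces the setting and four general lemmas. Section 3 lifts almost all pairs (Theorem 1), and Section 4 lifts every pair (Theorem 2). Section 5 shows, using one family of graphs, that both requirements on the part size are sharp (Proposition 1 and Theorem 3).

## 2 Sampling and Soft Partitions

In this section, we define what it means to lift a partition and collect the tools used in both lifting theorems. Constants are absolute unless stated otherwise, and $N\ge2$. For a measure $\rho$ we write $\rho(f)=\sum_x\rho(x)f(x)$.

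**Definition 1.** *A population is a finite set $V$ with a probability measure $\mu$ and a symmetric function $W:V^2\to[0,1]$. A sample is a sequence $X=(x_1,\dots,x_N)$ of independent points with law $\mu$. The sample graph $G^s$ has vertex set $[N]$ and edge weights $W(x_a,x_b)$.*

A graph is a population with uniform $\mu$ and adjacency matrix $W$. A stochastic block model is a population whose points are its communities.

Let $\mu_X$ be the empirical measure of $X$. We identify a nonempty set $A\subset[N]$ with the empirical measure of $(x_a)_{a\in A}$, a vertex set of a graph with its uniform measure, and a point with its point mass.

**Definition 2.** *A soft partition with weights $\alpha_1,\dots,\alpha_K>0$ is a sequence of probability measures $\rho_1,\dots,\rho_K$ on $V$ with $\sum_i\alpha_i\rho_i=\mu$.*

For a partition $A_1,\dots,A_K$ of $[N]$, we always write $\alpha_i=|A_i|/N$ and let $\sigma_i$ be the empirical measure of $A_i$. A *lift* of this partition is a soft partition with the same weights.

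For probability measures $\rho,\nu$ and functions $f,g:V\to[0,1]$, put
$$e(f,g)=\sum_{x,y}\rho(x)\nu(y)f(x)g(y)W(x,y).$$
The density of the pair, and its deviation from a number $r\in[0,1]$, are
$$d(\rho,\nu)=e(1,1),\qquad D(\rho,\nu;r)=\max_{f,g}|e(f,g)-r\rho(f)\nu(g)|.$$
Let $e^+(\rho,\nu;u,v)$ and $e^-(\rho,\nu;u,v)$ be the maximum and minimum of $e(f,g)$ subject to $\rho(f)=u$ and $\nu(g)=v$.

As usual, a pair of sets $(A,B)$ is *$\epsilon$-regular* if $|d(A',B')-d(A,B)|\le\epsilon$ whenever $A'\subset A$ and $B'\subset B$ have proportions at least $\epsilon$. Such a pair has $D(A,B;d(A,B))\le\epsilon$. Conversely, if $D(A,B;r)\le\epsilon^3/2$ for some $r$, then the pair is $\epsilon$-regular.

We compare measures through the class $\mathcal H(\nu)$ of functions
$$h(x)=\Big(\sum_y\nu(y)g(y)(W(x,y)-r)\Big)_+,\qquad g:V\to[-1,1],\quad r\in[0,1].$$
Put $\Delta_\nu(\rho,\sigma)=\max_{h\in\mathcal H(\nu)}|\rho(h)-\sigma(h)|$. Since $0\le h\le1$, this is at most the total variation distance.

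**Lemma 1.** *Replacing $\rho$ by $\sigma$ changes each of $e^\pm(\rho,\nu;u,v)$, $d(\rho,\nu)$ and $D(\rho,\nu;r)$ by at most $\Delta_\nu(\rho,\sigma)$. Moreover, $D$ is symmetric in the two measures, convex in each, and $1$-Lipschitz in $r$, and*
$$\sum_x\rho(x)|d(x,\nu)-r|\le2D(\rho,\nu;r).\tag{1}$$

*Proof.* Fix $g$ with $\nu(g)=v$, and let $\phi(x)=\sum_y\nu(y)g(y)W(x,y)\in[0,v]$. Then
$$\max_{\rho(f)=u}\rho(f\phi)=\min_{r\in[0,1]}\big[ruv+\rho((\phi-rv)_+)\big],$$
$$\min_{\rho(f)=u}\rho(f\phi)=\max_{r\in[0,1]}\big[ruv-\rho((rv-\phi)_+)\big],$$
with the optimum attained when $rv$ is the appropriate quantile of $\phi$. Both positive parts belong to $\mathcal H(\nu)$, which proves the claim for $e^\pm$. It follows for $d=e^+(\rho,\nu;1,1)$ and for $D=\max_{u,v}\max\{e^+-ruv,\ ruv-e^-\}$.

For (1), take $g=1$, and let $f$ indicate the points where $d(x,\nu)-r$ is positive, and then those where it is negative. The other properties are immediate from the definition. □

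The next estimate is a standard use of symmetrization and contraction. He (2026) applies the same tools to the sampling of cuts.

**Lemma 2.** *Let $\xi_1,\dots,\xi_q$ be independent random elements of $V\cup\{*\}$, and set $h(*)=0$. For each fixed $\nu$,*
$$\mathbb E\max_{h\in\mathcal H(\nu)}\Big|\sum_a\big(h(\xi_a)-\mathbb Eh(\xi_a)\big)\Big|\le8\sqrt q.$$
*In particular, the empirical measure $\hat\rho$ of $q$ independent points from $\rho$ satisfies $\mathbb E\Delta_\nu(\hat\rho,\rho)\le8/\sqrt q$.*

*Proof.* Let $s_a$ be independent uniform signs. Symmetrization costs a factor $2$. Removing the positive part by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) costs another factor $2$. With sums restricted to $\xi_a\ne*$, the expectation is therefore at most
$$4\sum_y\nu(y)\,\mathbb E\Big|\sum_as_aW(\xi_a,y)\Big|+4\,\mathbb E\Big|\sum_as_a\Big|\le8\sqrt q.\qquad\square$$

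On a large graph, soft partitions can be replaced by ordinary ones.

**Lemma 3.** *Let the population be a graph on $n\ge N^8$ vertices, and let $(\rho_i)$ be a soft partition with all $\alpha_i\ge1/N$. There is a partition $(P_i)$ of $V$ with $||P_i|-\alpha_in|<1$ such that $e^\pm$, $d$ and $D$ differ by $O(1/N)$ between $(P_i,P_j)$ and $(\rho_i,\rho_j)$, for all $i,j$.*

*Proof.* Independently put each $x$ in $P_i$ with probability $n\alpha_i\rho_i(x)$. By Lemma 2, some outcome satisfies
$$\sum_i\Big(\big||P_i|-\alpha_in\big|+\max_{h\in\mathcal H(\mu)}\Big|\sum_{x\in P_i}h(x)-n\alpha_i\rho_i(h)\Big|\Big)\le9N\sqrt n.$$
Move $O(N\sqrt n)$ vertices to correct the sizes. Then $\Delta_\mu(P_i,\rho_i)=O(N^2/\sqrt n)=O(N^{-2})$.

If $\nu\le2N\mu$, then $\mathcal H(\nu)\subset2N\mathcal H(\mu)$, and so $\Delta_\nu(P_i,\rho_i)=O(1/N)$. This covers $\nu=\rho_j$ and $\nu=P_j$. Apply Lemma 1 to each argument in turn. □

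The parts against which we test regularity depend on the sample. Call a probability measure $\nu$ *admissible* if $\nu\le N(\mu+\mu_X)$. Every part of a sample partition is admissible, and so is every part of a lift. The following lemma handles this dependence. It combines sample compression (Littlestone and Warmuth, 1986) with a change of measure, as in McAllester (1999).

**Lemma 4.** *Fix sets $B_y\subset V^N$, indexed by $y\in V^t$. Suppose that, for each $y$, the sample is within Hamming distance $t$ of $B_y$ with probability at most $\theta$. Then, with probability at least $1-2(2N)^t\theta$, the sample $X$ has the following property: whenever the law of $y$ is a mixture of products of admissible measures,*
$$\mathbb P_y(X\in B_y)<1/2.$$

*Proof.* Choose each coordinate of $Y\in V^t$ independently. With probability $1/2$ it is a fresh point from $\mu$, and otherwise it is $x_a$ for a uniform index $a$. Resample the at most $t$ coordinates of $X$ that were used, obtaining $X'$.

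Then $X'$ is a sample independent of $Y$, and it is within distance $t$ of $X$. Hence $Z(X)=\mathbb P(X\in B_Y\mid X)$ has expectation at most $\theta$. Every law in the statement is at most $(2N)^t$ times the law of $Y$ given $X$. Markov's inequality for $Z$ completes the proof. □

## 3 Lifting Almost All Pairs

In this section, we show that $K=o(N)$ suffices to lift a regular partition on average. We first cover the population by small regular pieces, with no limit on their number. We then merge these pieces into $K$ parts by transporting them to the sample. Both steps are carried out against prescribed test measures. A minimax argument finally makes the new parts regular against each other.

A *test distribution* $\lambda$ is a finitely supported distribution on probability measures $\nu$. It is admissible if all these measures are admissible. Define
$$\mathrm{dist}_\lambda(x,x')=\mathbb E_{\nu\sim\lambda}|d(x,\nu)-d(x',\nu)|,\qquad \mathrm{irr}_\lambda(\rho)=\mathbb E_{\nu\sim\lambda}\min_rD(\rho,\nu;r).$$

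Throughout this section, $\delta=N^{-1/9}$ and $q=\lceil\delta^{-2}\rceil$. For $\mathbf a\in[N]^q$, let $\tau_{\mathbf a}(X)$ be the empirical measure of $x_{a_1},\dots,x_{a_q}$. A distribution $\pi$ on $[N]^q$ is *balanced* if a uniformly chosen entry of $\mathbf a\sim\pi$ is uniform on $[N]$. We use three quantities.

- $F(X)$ is the minimum of $\mathbb E_{\mathbf a\sim\pi}\,\mathrm{irr}_\lambda(\tau_{\mathbf a}(X))$ over balanced $\pi$.
- $M(X)$ is the minimum of $\frac1N\sum_B\frac1{|B|}\sum_{a,b\in B}\mathrm{dist}_\lambda(x_a,x_b)$ over partitions of $[N]$ into at most $K$ classes $B$.
- $T(X,X')$ is the minimum of $\mathbb E\,\mathrm{dist}_\lambda(x,x')$ over couplings of $\mu_X$ and $\mu_{X'}$.

Intuitively, these are the costs of covering by regular pieces, of clustering, and of transport. With $X'$ an independent sample, set
$$\Psi_{\lambda,K}(X)=\mathbb E_{X'}\big[3F(X')+T(X,X')\big]-3F(X)-2M(X).$$

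**Lemma 5.** *For large $N$, with probability at least $1-1/N$, every admissible $\lambda$ and every $K\le N$ satisfy*
$$\Psi_{\lambda,K}(X)\le\sqrt{K/N}+O(\delta).$$

*Proof.* **Step 1: a fixed test distribution.** We bound transport by clustering, in the spirit of Canas and Rosasco (2012). Draw $N$ pairs of independent points. Partition these $2N$ points into at most $2K$ classes so as to minimize the expression defining $M$, keeping the factor $1/N$. Call the minimum $M^*$.

Now toss a coin for each pair to decide which point goes to $X$ and which to $X'$. Whatever the outcome, $M^*\le M(X)+M(X')$. Spreading each point uniformly over its class gives
$$T(X,X')\le M^*+\frac1{2N}\sum_B\big||B\cap X|-|B\cap X'|\big|.$$
Each difference is a sum of at most $|B|$ independent signs. By Cauchy–Schwarz, the last term has expectation at most $\sqrt{K/N}$. Hence $\mathbb E\Psi_{\lambda,K}\le\sqrt{K/N}$.

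Changing one coordinate of $X$ changes $F$ by at most $1/N$, by balance and Lemma 1. It changes $M$ by at most $2/N$ and $T$ by at most $1/N$. Thus it changes $\Psi$ by at most $8/N$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P\big(\Psi_{\lambda,K}>\sqrt{K/N}+\delta/2\big)\le e^{-\delta^2N/128}.\tag{2}$$

**Step 2: test distributions with short descriptions.** Let $s=\lceil q\delta^{-2}\log N\rceil$ and $t=sq=O(N^{2/3}\log N)$. Split $y\in V^t$ into $s$ groups of $q$ points, and let $\lambda_y$ be uniform on their $s$ empirical measures. Put
$$B_y=\{X:\ \Psi_{\lambda_y,K}(X)>\sqrt{K/N}+\delta\text{ for some }K\le N\}.$$
For large $N$ we have $8t/N\le\delta/2$. By (2), Lemma 4 applies with $\theta=N\exp(-N^{7/9}/128)$. Its failure probability is at most $1/N$, since $t\log(2N)=o(N^{7/9})$. Fix a sample $X$ satisfying its conclusion.

**Step 3: approximation.** Fix $K$ and an admissible $\lambda$. Draw $\nu_1,\dots,\nu_s$ independently from $\lambda$, and form $y$ by drawing $q$ independent points from each.

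For fixed $\rho$, the quantity $\mathrm{irr}_{\lambda_y}(\rho)$ is an average of $s$ independent variables in $[0,1]$. By Lemmas 1 and 2, its mean is within $8\delta$ of $\mathrm{irr}_\lambda(\rho)$. The same statements hold for $\mathrm{dist}_{\lambda_y}(x,x')$, by the variance bound for an average.

For fixed $X'$, consider the at most $2N^q$ values of $\mathrm{irr}$ and $4N^2$ values of $\mathrm{dist}$ that enter $F(X)$, $F(X')$, $M(X)$ and $T(X,X')$. By Hoeffding's inequality, the largest change in these values on passing from $\lambda$ to $\lambda_y$ has expectation at most
$$8\delta+O\big(\sqrt{q\log N/s}\big)=O(\delta).$$
Each of $F,M,T$ changes by at most this largest change. Therefore $\mathbb E_y|\Psi_{\lambda_y,K}(X)-\Psi_{\lambda,K}(X)|=O(\delta)$.

By Markov's inequality, the difference is $O(\delta)$ with probability at least $1/2$. By Step 2, one such $y$ also has $X\notin B_y$. This proves the lemma. □

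Next, we merge the pieces.

**Lemma 6.** *Suppose $X$ satisfies the conclusion of Lemma 5, and let $A_1,\dots,A_K$ partition $[N]$. Let $(\nu,r_1,\dots,r_K)$ be a finitely supported random tuple, with $\nu$ admissible and $r_i\in[0,1]$. Then some lift satisfies*
$$\sum_i\alpha_i\,\mathbb ED(\rho_i,\nu;r_i)\le13\sum_i\alpha_i\,\mathbb ED(\sigma_i,\nu;r_i)+\eta,$$
*where $\eta=\sqrt{K/N}+C\delta$.*

*Proof.* Let $\lambda$ be the law of $\nu$, and let $\epsilon=\sum_i\alpha_i\mathbb ED(\sigma_i,\nu;r_i)$. Choosing $i$ with probability $\alpha_i$, and then $q$ independent uniform indices in $A_i$, gives a balanced distribution. By Lemmas 1 and 2, $F(X)\le\epsilon+8\delta$. By (1) and the triangle inequality through $r_i$, we have $M(X)\le4\epsilon$. Lemma 5 now gives
$$\mathbb E_{X'}[3F(X')+T(X,X')]\le11\epsilon+\eta.\tag{3}$$

Perform the following experiment, independently of $(\nu,r_1,\dots,r_K)$.

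1. Draw $X'$. Draw $\mathbf a$ from a distribution attaining $F(X')$, and put $\tau=\tau_{\mathbf a}(X')$.
2. Draw $x'$ from $\tau$. Given $X'$, this point has law $\mu_{X'}$.
3. Draw $x$ given $x'$ from a coupling attaining $T(X,X')$.
4. Draw a label $i$ with probability $\alpha_i\sigma_i(x)/\mu_X(x)$.

The pair $(i,x)$ has law $\alpha_i\sigma_i(x)$, and $\mathbb E\tau=\mu$. Hence $\rho_i=\mathbb E[\tau\mid i]$ defines a lift. By convexity, the quantity to be bounded is at most $\mathbb ED(\tau,\nu;r_i)$.

Let $r^*$ minimize $D(\tau,\nu;\cdot)$. Then
$$D(\tau,\nu;r_i)\le D(\tau,\nu;r^*)+|r^*-d(x',\nu)|+|d(x',\nu)-d(x,\nu)|+|d(x,\nu)-r_i|.$$
Using (1) for the second and fourth terms, the four expectations are at most $\mathbb EF(X')$, $2\mathbb EF(X')$, $\mathbb E_{X'}T(X,X')$ and $2\epsilon$. Now apply (3). □

For a symmetric matrix $R\in[0,1]^{K\times K}$ and two sequences of $K$ probability measures, write
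$$\mathrm{Err}_R(\rho,\rho')=\sum_{i,j}\alpha_i\alpha_jD(\rho_i,\rho'_j;R_{ij}).$$
When $R$ is the density matrix of the sample partition, $\mathrm{Err}_R(\sigma,\sigma)$ is its irregularity in the sense of Fox et al. (2017), divided by $N^2$. We can now prove the first main result.

**Theorem 1.** *For every population, with probability at least $1-1/N$, the following holds simultaneously for all $K$, all partitions of the sample into $K$ parts, and all symmetric $R\in[0,1]^{K\times K}$. There is a lift $\rho$ with*
$$\mathrm{Err}_R(\rho,\rho)\le169\,\mathrm{Err}_R(\sigma,\sigma)+14\sqrt{K/N}+O(N^{-1/9}).$$

*Proof.* The claim is trivial for bounded $N$, so assume the conclusion of Lemma 5. The lifts form a compact convex set $\mathcal L$. For each $\rho'\in\mathcal L\cup\{\sigma\}$, consider the continuous convex function
$$\rho\longmapsto\mathrm{Err}_R(\rho,\rho')-13\,\mathrm{Err}_R(\sigma,\rho')\qquad(\rho\in\mathcal L).$$
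Every finite convex combination of these functions has minimum at most $\eta$. To see this, draw $\rho'$ according to the combination, draw $j$ with probability $\alpha_j$, and apply Lemma 6 with $\nu=\rho'_j$ and $r_i=R_{ij}$.

By the minimax theorem, any finitely many of the functions are at most $\eta$ at a common point. By compactness, one $\rho\in\mathcal L$ works for all of them. Taking first $\rho'=\rho$ and then $\rho'=\sigma$, and using symmetry, we obtain
$$\mathrm{Err}_R(\rho,\rho)\le13\,\mathrm{Err}_R(\rho,\sigma)+\eta\le169\,\mathrm{Err}_R(\sigma,\sigma)+14\eta.\qquad\square$$

Call a partition into $K$ equal parts $\epsilon$-regular if at most $\epsilon K^2$ of its ordered pairs, diagonal pairs included, fail to be $\epsilon$-regular.

**Corollary 1.** *Let $G$ have at least $N^8$ vertices, and let $N\ge\max\{K\epsilon^{-2},\epsilon^{-9}\}$. With probability at least $1-1/N$, for every $\epsilon$-regular partition $(A_i)$ of $G^s$ into $K$ equal parts, there is an equitable partition $(P_i)$ of $G$ in which all but $O(\epsilon^{1/4})K^2$ pairs are $\epsilon^{1/4}$-regular and satisfy $|d(P_i,P_j)-d(A_i,A_j)|\le\epsilon^{3/4}$.*

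*Proof.* With $R_{ij}=d(A_i,A_j)$, we have $\mathrm{Err}_R(\sigma,\sigma)\le2\epsilon$. Theorem 1 and Lemma 3 give a partition of $G$ with error $O(\epsilon)$. By Markov's inequality, all but $O(\epsilon^{1/4})K^2$ pairs have $D(P_i,P_j;R_{ij})\le\epsilon^{3/4}/2$. □

## 4 Lifting Every Pair

Theorem 1 allows a small fraction of the density matrix to be wrong. This matters for community detection, where the diagonal may carry all the information. In this section, we show that parts of size $C\log^2N$ give control of every entry.

Let $\mathcal F$ be the convex hull of all functions $\pm h$, where $h\in\mathcal H(\nu)$ and $\nu$ is admissible. It is a compact convex set of functions $V\to[-1,1]$, and
$$\Delta(\rho,\sigma):=\max_{f\in\mathcal F}\big(\sigma(f)-\rho(f)\big)=\max_{\nu\text{ admissible}}\Delta_\nu(\rho,\sigma).$$
In this section $\delta\in(0,1/3]$ is arbitrary, and $C\delta^{-6}\log^2N\le m\le N$ for a sufficiently large constant $C$.

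We first show that the sample cannot crowd into a union of level sets. The proof uses the random sparsification of voting classifiers from Schapire et al. (1998). Attias and Kontorovich (2024) give related bounds for maxima of several functions.

**Lemma 7.** *With probability at least $1-1/N$, for all $\ell\le N$, all $f_1,\dots,f_\ell\in\mathcal F$ and all real $a_1,\dots,a_\ell$,*
$$\mu_X\Big(\bigcup_i\{f_i>a_i+7\delta\}\Big)\le(1+\delta)\,\mu\Big(\bigcup_i\{f_i>a_i\}\Big)+\frac{\delta m\ell}N.$$

*Proof.* Let $q=\lceil\delta^{-2}\rceil$ and $s=\lceil12\delta^{-2}\log N\rceil$. A *sketch* is a function
$$\hat f(x)=\frac1s\sum_{j=1}^s\pm\Big(\frac1q\sum_{b=1}^q\pm\big(W(x,y_{jb})-r_j\big)\Big)_+,$$
where the signs are arbitrary and each $r_j\in[0,1]$ is a multiple of $1/N$.

Fix $\ell\ge1$, and put $t=\ell sq$. A sequence $y\in V^t$ supplies the points for $\ell$ sketches. Varying the other parameters gives $N^{O(t)}$ sets of the form $Z=\bigcup_i\{\hat f_i>b_i\}$, with each $b_i$ a multiple of $1/N$. Let $B_y$ be the event that one of these sets satisfies
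$$N\mu_X(Z)>(1+\delta)N\mu(Z)+\delta m\ell/2.$$

For a binomial variable $S$ and $u\ge0$, the exponential moment at $\log(1+\delta)$ gives $\mathbb P(S\ge(1+\delta)\mathbb ES+u)\le e^{-\delta u/2}$. So Lemma 4 applies with
$$\theta=N^{O(t)}\exp\big(-\delta(\delta m\ell/2-t)/2\big).$$
Since $t=O(\ell\delta^{-4}\log N)$, its failure probability is at most $N^{-2}$ when $C$ is large. Fix a sample satisfying its conclusion for every $\ell\le N$.

Given $f\in\mathcal F$, we draw a random sketch. Write $f$ as a finite convex combination. Independently for each $j$, choose a term $\pm h$ from this combination, with parameters $(\nu,g,r)$, and use its sign as the outer sign. Round $r$ down to obtain $r_j$. Independently for each $b$, draw $y_{jb}$ from $\nu$ and give it an inner sign with mean $g(y_{jb})$.

For each $x$, the bias of $\hat f(x)$ is at most $q^{-1/2}+1/N\le2\delta$. By Hoeffding's inequality,
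$$\mathbb P\big(|\hat f(x)-f(x)|>3\delta\big)\le2N^{-6}.$$
Draw such sketches independently for $f_1,\dots,f_\ell$. Let $E$ be the set of points where some sketch errs by more than $3\delta$. With probability at least $1/2$ we have $(\mu+\mu_X)(E)\le1/N$. By Lemma 4, one such outcome also has $X\notin B_y$.

Choose multiples $b_i$ of $1/N$ in $[a_i+3\delta,a_i+4\delta]$. Outside $E$,
$$\bigcup_i\{f_i>a_i+7\delta\}\subset Z\subset\bigcup_i\{f_i>a_i\}.$$
The set $E$ contributes at most $3/N\le\delta m\ell/(2N)$ to the desired inequality, which therefore follows. □

The error in Lemma 7 is proportional to the number of functions. As in Hall's marriage theorem, this lets us find room in the population for all the parts at once.

**Lemma 8.** *Suppose $X$ satisfies the conclusion of Lemma 7. Every partition of $[N]$ into parts of size at least $m$ has a lift with $\Delta(\rho_i,\sigma_i)\le13\delta$ for all $i$.*

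*Proof.* Let $\mathcal C_i$ be the compact convex set of probability measures $\rho$ with $\Delta(\rho,\sigma_i)\le10\delta$. We claim that there are $\tilde\rho_i\in\mathcal C_i$ with
$$\sum_i\alpha_i\tilde\rho_i\le(1+3\delta)\mu.\tag{4}$$
By separation, it suffices to show that for every $p:V\to[0,\infty)$,
$$\sum_i\alpha_iv_i\le(1+3\delta)\mu(p),\qquad\text{where }v_i=\min_{\rho\in\mathcal C_i}\rho(p).$$

The measure $\sigma_i$ is strictly feasible for $\mathcal C_i$. Lagrange duality therefore gives $w_i\ge0$ with
$$v_i=\min_\rho\big[\rho(p)+w_i(\Delta(\rho,\sigma_i)-10\delta)\big],$$
the minimum being over all probability measures. Exchange this minimum with the maximum defining $\Delta$, and then take $\rho$ to be a point mass. We obtain $f_i\in\mathcal F$ such that, everywhere on $V$,
$$p\ge\psi_i+7\delta w_i,\qquad\text{where }\psi_i=v_i+w_i\big(f_i-\sigma_i(f_i)+3\delta\big).$$

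For $z\ge0$, let $I(z)=\{i:\max\psi_i>z\}$. For each $i\in I(z)$ there is $a_i$ with
$$\{\psi_i>z\}=\{f_i>a_i+7\delta\},\qquad\{f_i>a_i\}\subset\{p>z\}.$$
If $w_i>0$, take $a_i+7\delta$ to be the value of $f_i$ at which $\psi_i$ would equal $z$. If $w_i=0$, then $p>z$ everywhere and we take $a_i=-4$.

Since $\sum_i\alpha_i\sigma_i=\mu_X$ and $\alpha_i\ge m/N$, Lemma 7 gives
$$\sum_i\alpha_i\sigma_i(\{\psi_i>z\})\le(1+\delta)\mu(\{p>z\})+\delta\sum_{i\in I(z)}\alpha_i.$$
Integrate over $z\ge0$. As $\sigma_i(\psi_i)=v_i+3\delta w_i$ and $\max\psi_i\le v_i+3w_i$, we get
$$\sum_i\alpha_i(v_i+3\delta w_i)\le(1+\delta)\mu(p)+\delta\sum_i\alpha_i(v_i+3w_i).$$
The terms with $w_i$ cancel, and $(1+\delta)/(1-\delta)\le1+3\delta$. This proves (4).

Finally, put
$$\rho_i=\frac{\tilde\rho_i}{1+3\delta}+\Big(\mu-\sum_j\frac{\alpha_j\tilde\rho_j}{1+3\delta}\Big).$$
These measures form a lift, and $\rho_i$ is within total variation distance $3\delta$ of $\tilde\rho_i$. □

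The second main result follows.

**Theorem 2.** *For every population and every $\delta\in(0,1)$, the following holds with probability at least $1-1/N$. Every partition of the sample whose parts all have size at least $C\delta^{-6}\log^2N$ has a lift such that*
$$|e^\pm(\rho_i,\rho_j;u,v)-e^\pm(A_i,A_j;u,v)|\le\delta\qquad\text{for all }i,j,u,v.$$
*In particular, the density and all deviations $D$ of every pair are preserved within $\delta$.*

*Proof.* Apply Lemma 8 with $\delta/26$ in place of $\delta$. All the measures $\rho_j$ and $\sigma_i$ are admissible. By Lemma 1, each of the replacements $(\rho_i,\rho_j)\to(\sigma_i,\rho_j)\to(\sigma_i,\sigma_j)$ costs at most $\delta/2$. □

**Corollary 2.** *Fix $\epsilon,\gamma>0$, and let $G$ have at least $N^8$ vertices. With probability at least $1-1/N$, for every partition $(A_i)$ of $G^s$ into parts of size at least $C(\epsilon,\gamma)\log^2N$, there is a partition $(P_i)$ of $G$ with the same proportions, up to rounding, such that:*

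- *$|d(P_i,P_j)-d(A_i,A_j)|\le\gamma$ for all $i,j$;*
- *$(P_i,P_j)$ is $(\epsilon+\gamma)$-regular whenever $(A_i,A_j)$ is $\epsilon$-regular.*

*In particular, a partition with no irregular pairs lifts to one with no irregular pairs.*

*Proof.* Apply Theorem 2 and Lemma 3, and let $m$ be the least part size. The extrema $e^\pm(A_i,A_j;u,v)$ are attained by functions on $A_i$ and $A_j$ with at most one fractional value each. Rounding these values up shows that, for an $\epsilon$-regular pair and $u,v\ge\epsilon$,
$$|e^\pm(A_i,A_j;u,v)-uv\,d(A_i,A_j)|\le\epsilon uv+O(1/m).$$
Hence subsets of $P_i$ and $P_j$ with proportions at least $\epsilon$ have density within $\epsilon+O((\delta+1/m)/\epsilon^2)$ of $d(P_i,P_j)$. Choose $\delta$ small and $C(\epsilon,\gamma)$ large. □

**Remark.** Both theorems also apply to a graph drawn from a stochastic block model, with any number of communities. Draw the edges independently with probabilities $W(x_a,x_b)$. There are $e^{O(KN)}$ ways to choose a partition into $K$ parts together with a signed rectangle in each pair. By Hoeffding's inequality, with high probability the random edges change every $\mathrm{Err}_R(\sigma,\sigma)$ by $O(\sqrt{K/N})$. Likewise, the number of edges between any two sets of sizes $a,b$ changes by $O(\sqrt{ab(a+b)\log N})$. So $e^\pm$ changes by $O(\sqrt{\log N/m})$ on parts of size at least $m$. Both errors are absorbed by enlarging the constants.

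## 5 Phantom Communities

In this section, we show that neither requirement on the part size can be weakened. Let $\langle\cdot,\cdot\rangle$ be a nondegenerate alternating bilinear form on $\mathbb F_2^{2k}$. The *symplectic graph* $G_k$ has the $4^k-1$ nonzero vectors as vertices, with $x$ adjacent to $y$ when $\langle x,y\rangle=1$.

The matrix $H(x,y)=(-1)^{\langle x,y\rangle}$ has operator norm at most $2^k$, and $W=(1-H)/2$. Therefore, for any $b\ge1$,
$$\rho,\nu\le b\mu\quad\Longrightarrow\quad D(\rho,\nu;1/2)\le2^{k-1}\|\rho\|_2\|\nu\|_2\le b\,2^{-k}.\tag{5}$$
Replacing all vertices by independent sets of the same size changes neither the law of $G^s$ nor the bounds below. Thus the examples can have arbitrarily many vertices.

We begin with the term $\sqrt{K/N}$. As in graphon estimation (Klopp et al., 2017), it comes from fluctuations in the part sizes.

**Proposition 1.** *Let $K=4^k-1\le N$. A sample from $G_k$ has a partition into at most $K$ parts, with density matrix $R$ and irregularity zero, such that*
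$$\mathbb E\min_{\text{lifts }\rho}\mathrm{Err}_R(\rho,\rho)\ge c\sqrt{K/N}.$$

*Proof.* Group the sampled points by their value in $V$. The irregularity is zero, and $R$ has entries in $\{0,1\}$. Given a lift, draw independent labels $i,j$ with law $\alpha$, and then independent points $x,x'\sim\rho_i$ and $y\sim\rho_j$.

We have $\mathbb P(W(x,y)\ne R_{ij})\le\mathrm{Err}_R(\rho,\rho)$, and the same holds for $x'$. The point $y$ is uniform and independent of $(x,x')$. Distinct vertices of $G_k$ disagree on at least half of all $y$. Since $\rho_i(x)\le1/(K\alpha_i)$,
$$2\,\mathrm{Err}_R(\rho,\rho)\ge\tfrac12\mathbb P(x\ne x')\ge\tfrac12\sum_i(\alpha_i-1/K)_+.$$
The last sum has expectation $\frac K{2N}\mathbb E|S-N/K|$, where $S$ is binomial with parameters $N$ and $1/K$. Comparing second and fourth moments gives $\mathbb E|S-N/K|\ge c\sqrt{N/K}$. □

We turn to the factor $\log^2N$. This factor is familiar from upper bounds on independent sets in pseudorandom graphs (Alon and Rödl, 2005). We attain it by exploiting the $2^{\Theta(k^2)}$ available subspaces, an idea related to the clique construction of Green (2005).

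A *Lagrangian* is a $k$-dimensional subspace on which the form vanishes. A *block* is a sequence of $m$ independent uniform nonzero vectors from one uniformly random Lagrangian. Every block spans no edges.

**Lemma 9.** *For independent uniform Lagrangians $U,U'$,*
$$\mathbb P(\dim(U\cap U')\ge j)\le4\cdot2^{-j^2/2}.$$
*Each nonzero vector lies in $U$ with probability $1/(2^k+1)$.*

*Proof.* There are $\prod_{i=1}^k(2^i+1)$ Lagrangians. Those containing a fixed $j$-dimensional subspace $S$ on which the form vanishes correspond to the Lagrangians of $S^\perp/S$. Hence
$$\mathbb P(S\subset U')=\prod_{i=k-j+1}^k(2^i+1)^{-1}\le2^{-jk+j(j-1)/2}.$$
The case $j=1$ is the second claim. For the first, sum over the at most $4\cdot2^{j(k-j)}$ subspaces of $U$ of dimension $j$. □

The next lemma shows that a block can be planted in a sample at almost no cost. We use Marton's inequality (Marton, 1986): if $\Pi_0$ is a product probability measure on $V^{N'}$, then any probability measure $\Pi_1$ can be coupled with it at expected Hamming distance at most $\sqrt{N'\,\mathrm{KL}(\Pi_1\|\Pi_0)/2}$.

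**Lemma 10.** *Let $k\ge3$ and $N'\ge m$. Let $\Pi_0$ be uniform on $V^{N'}$, and obtain $\Pi_1$ by overwriting a uniform set of $m$ positions with a block. If $a=m^2/N'$ satisfies $a2^{k+1}\le k^2/4$, then $\Pi_0$ and $\Pi_1$ can be coupled at expected Hamming distance $O(m^2/\sqrt{N'})$.*

*Proof.* With $S$ denoting the set of positions, the density of $\Pi_1$ with respect to $\Pi_0$ is
$$\mathbb E_{S,U}\prod_{b\in S}(2^k+1)\mathbb 1_U(x_b).$$
Take an independent copy $(S',U')$, and put $j=\dim(U\cap U')$. The second moment of the density is $\mathbb Ez^{|S\cap S'|}$, where
$$z=(2^k+1)^2\,\frac{2^j-1}{4^k-1}\le2^{j+1}.$$
The second claim of Lemma 9 gives $\mathbb Ez=1$.

A hypergeometric variable is dominated in convex order by the corresponding binomial variable (Hoeffding, 1963, Theorem 4). For fixed $z$, it follows that
$$\mathbb E_{S,S'}z^{|S\cap S'|}\le\big(1+(z-1)m/N'\big)^m\le e^{a(z-1)}.$$
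Consequently,
$$\mathrm{KL}(\Pi_1\|\Pi_0)\le\chi^2(\Pi_1\|\Pi_0)\le\mathbb E\big[e^{a(z-1)}-1-a(z-1)\big]\le a^2\,\mathbb E\big[(z-1)^2e^{az}\big].$$

The sequence $j^22^{-j}$ decreases for $j\ge3$, so $az\le k^22^{j-k}/4\le2+j^2/4$. By Lemma 9, the last expectation is at most
$$\sum_{j\ge0}4\cdot2^{-j^2/2}\,4^{j+1}e^{2+j^2/4}.$$
This series converges because $(\log2)/2>1/4$. Thus the divergence is $O(a^2)$, and Marton's inequality completes the proof. □

We can now fill nearly the whole sample with blocks.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $c>0$ and sample sizes $N=N(k)\to\infty$ with the following property. With probability $1-o(1)$, a sample of $N$ vertices from $G_k$ has an equitable partition $A_1,\dots,A_K$, with parts of size at least $c\log^2N$, such that*
$$D(A_i,A_i;0)\le\epsilon\ \text{ for all }i,\qquad D(A_i,A_j;1/2)\le\epsilon\ \text{ for all }i\ne j.$$
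*In contrast, all probability measures $\rho,\nu\le2K\mu$ on $G_k$, and in particular all parts of any lift, satisfy $D(\rho,\nu;1/2)\le\epsilon$.*

*Proof.* Here $\epsilon$ is fixed and $k\to\infty$. Set
$$L=\lfloor\epsilon2^{k-1}\rfloor,\qquad m=\lfloor\epsilon^2k^2/200\rfloor,\qquad N=Lm+\lceil\epsilon Lm/8\rceil.$$
Then $\log N=\Theta(k)$, so $m\ge c\log^2N$.

**Claim 1: the sample is close to one with $L$ planted blocks.** Let $\Pi^{(j)}$ be the law obtained by planting $j$ independent blocks at uniformly random disjoint positions, and filling the other positions with independent uniform points.

Condition on the first $j<L$ blocks and their positions. There remain $N'=N-jm\ge\epsilon Lm/8$ positions. For large $k$ we have $L\ge\epsilon2^k/3$, and hence
$$\frac{m^2}{N'}\,2^{k+1}\le\frac{48m}{\epsilon^2}\le\frac{k^2}4.$$
Lemma 10 couples $\Pi^{(j)}$ and $\Pi^{(j+1)}$ at expected Hamming distance $o(1)$, uniformly in $j$. Composing these couplings joins the true sample to a sequence with law $\Pi^{(L)}$ at expected distance $o(L)$. By Markov's inequality, with probability $1-o(1)$, all but $o(L)$ of the planted blocks appear unchanged in the true sample.

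**Claim 2: with probability $1-o(1)$, any two distinct planted blocks $B,B'$ satisfy $D(B,B';1/2)\le\epsilon/2$.** Let $U,U'$ be their Lagrangians. By Lemma 9, $j=\dim(U\cap U')\le k/2$ except with probability $e^{-\Omega(k^2)}$.

For $x,x'\in U$, we have $\sum_{y\in U'}H(x,y)H(x',y)=2^k\mathbb 1[x+x'\in U']$. Thus $H$ has operator norm $2^{(k+j)/2}$ on $U\times U'$. When $j\le k/2$, it follows that
$$D(U\setminus\{0\},U'\setminus\{0\};1/2)\le2^{-k/4}.$$
Given such $U,U'$, Lemmas 1 and 2 show that $\mathbb ED(B,B';1/2)\le2^{-k/4}+16/\sqrt m$. Each of the $2m$ points affects $D$ by at most $1/m$. Hence $D$ exceeds $\epsilon/2$ with probability at most $e^{-\epsilon^2m/16}=e^{-\Omega(k^2)}$. A union bound over at most $4^k$ pairs proves the claim.

Keep the $K=(1-o(1))L$ unchanged blocks, and distribute all other sampled vertices among them as evenly as possible. Each resulting part is within total variation distance $\epsilon/8+o(1)$ of its block. By Lemma 1, each deviation increases by at most $\epsilon/4+o(1)$. Since blocks span no edges, both bounds for the sample follow.

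Finally, (5) gives $D(\rho,\nu;1/2)\le2K2^{-k}\le\epsilon$ whenever $\rho,\nu\le2K\mu$. This covers the parts of a lift, because $\alpha_i\ge1/(2K)$. □

Applying Theorem 3 with $\epsilon^3/2$ in place of $\epsilon$ gives a partition with $K=o(N)$ and no $\epsilon$-irregular pairs. It displays the symmetric block model with $K$ communities, inner density $0$ and outer density $1/2$. Yet every set of comparable proportion in $G_k$ has inner density close to $1/2$. Halving each part shows that the failure also occurs off the diagonal. This does not contradict the recovery lemma of Xu et al. (2020), which concerns a fixed model with separated communities.

The two bounds also determine when a single sparse set can be trusted. For $\alpha\le1/2$ and fixed accuracy, Theorem 2 with two parts shows that $O(\alpha^{-1}\log^2(1/\alpha))$ sampled vertices suffice for every set of proportion $\alpha$ to have a counterpart of nearly the same density. Theorem 3 shows that this order is necessary, even for independent sets.

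## 6 Conclusion

In this paper, we asked when the block model of a regular partition of a sample is true of the graph from which the sample was drawn.

In Section 3, we showed that $K=o(N)$ is enough for almost all pairs. In Section 4, we showed that parts of size $C\log^2N$ are enough for all pairs, with an arbitrarily small loss in regularity. Both results hold for all partitions simultaneously, so they apply to the output of any partitioning algorithm. They assert that a lift exists, and we have not studied how quickly one can be computed.

In Section 5, we showed that the term $\sqrt{K/N}$ and the threshold $\log^2N$ are optimal. We have not optimized the constant $169$, the term $N^{-1/9}$, or the factor $\delta^{-6}$. Theorem 3 rules out lifts with the same density matrix. It remains open how large the parts must be to guarantee that the original graph has some partition into $K$ parts with no irregular pairs, possibly with different densities.
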